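\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ve}[2]{\left\langle #1 , #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}

\begin{document}

\title{Simplified Direct Search along Coordinates:\\ Exact Complexity Exponents in Terms of the Initial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simplified direct search (SDS) with the coordinate directions is known to minimize a smooth convex function of $n$ variables to accuracy $\epsilon$ in $O(n^2R_0^2/\epsilon)$ function evaluations, where $R_0$ is the radius of the initial level set. We determine what becomes of this bound when $R_0$ is replaced by the distance from the starting point to a minimizer, and arbitrary polynomial factors in $n$ are allowed.

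The cost remains polynomial in $1/\epsilon$, but the exponent is no longer $1$. It depends on the ratio of the Lipschitz constant $L$ of the gradient to the forcing constant $c$, and on the rule that selects among the successful directions. Put $a=1+L/(2c)$ and $p(b)=\log 4/\log\frac{b+2}{b+1}-1$. We prove that the best rule has exponent exactly $p(a)$ and that the worst rule has exponent exactly $p(2a)$. For $c=L/2$ these numbers are about $3.82$ and $6.60$, and no choice of $c$ and of the rule brings the exponent below $2.41$. The lower bounds use functions of $O(\log(1/\epsilon))$ variables. We also give an instance, of dimension and initial distance polynomial in $L$, on which every run with $c=1$ needs $2^{\Omega(L)}$ evaluations to reach accuracy $1/3$, while every run with $c=L/2$ needs only polynomially many.
\end{abstract}

\section{Introduction}

This paper is about the problem
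\begin{equation}\label{eq:main}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is convex, has an $L$-Lipschitz gradient and a minimizer $x_*$, and can be accessed only through its values. We study the \emph{simplified direct search} (SDS) method of Kone\v{c}n\'y and Richt\'arik \cite{KR}, with the set of directions $D_+=\{\pm e_1,\dots,\pm e_n\}$. The method takes steps of length $\alpha$ for as long as one of them lowers $f$ by at least $c\alpha^2$, and then halves $\alpha$.

The complexity theory of direct search begins with Vicente \cite{V} in the nonconvex case and with Dodangeh and Vicente \cite{DV} in the convex case; see \cite{survey} for a survey. For SDS with $D_+$, Theorem~12 of \cite{KR} shows that a point with $f(x)-f(x_*)\le\epsilon$ is found within
\begin{equation}\label{eq:KR}
O\left(\frac{n^2(\frac L2+c)^2R_0^2}{c\,\epsilon}\right),\qquad R_0\eqdef\sup\{\|x-x_*\|\;:\;f(x)\le f(x_0)\},
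\end{equation}
function evaluations, apart from a logarithmic term. Dodangeh, Vicente and Zhang \cite{DVZ} proved that the order of the factor $n^2$ in bounds of this type cannot be lowered by choosing another positive spanning set. Our subject is the factor $R_0^2$.

\subsection{Level set radius and initial distance}

The corresponding bound for gradient descent, $O(L\|x_0-x_*\|^2/\epsilon)$, involves only the initial distance \cite{Nesterov}. This distance can be arbitrarily smaller than $R_0$, which may even be infinite. In \cite{KR} the finiteness of $R_0$ is introduced as a technical hypothesis. The analysis in \cite{DV} likewise needs an extra condition, which holds, for instance, when the initial level set is bounded.

Two further conclusions of \cite{KR} rest on \eqref{eq:KR}. The first is that the guarantee does not depend on which successful direction is taken. The second is that not knowing $L$ has a moderate price: the bound is linear in $L$ for $c=L/2$ and quadratic in $L$ for $c=1$. This suggests the following question.

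\begin{quote}
Can $R_0$ be replaced by $\|x_0-x_*\|$ in \eqref{eq:KR}, perhaps at the cost of a higher power of $n$? If not, what is the true dependence on $\epsilon$, and how is it affected by the forcing constant and by the choice of direction?
\end{quote}

We show that the replacement is impossible, and we compute the best and the worst exponent of $1/\epsilon$ for all values of $L$ and $c$.

\subsection{Outline}

Section~\ref{sec:contributions} lists the results and relates them to earlier work. Section~\ref{sec:SDS} recalls the method and defines two polling rules. In Section~\ref{sec:hard} we construct the functions on which SDS is slow. The complexity theorems are stated and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{Contributions}\label{sec:contributions}

Throughout the paper we write
\begin{equation}\label{eq:defs}
a\eqdef 1+\frac{L}{2c},\qquad \rho(b)\eqdef\frac{b+1}{b+2},\qquad p(b)\eqdef\frac{\log(4\rho(b))}{\log(1/\rho(b))}\qquad(b\ge0).
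\end{equation}
The function $p$ is continuous and increasing, and $p(0)=1$. A \emph{polling rule} decides which successful direction is taken. Its \emph{exponent} is the infimum of those $\eta$ for which $\mathrm{poly}(n)\,\epsilon^{-\eta}$ evaluations suffice on all convex $L$-smooth problems with $\|x_0-x_*\|\le1$, initialized as in \cite{KR}. The precise definitions are in Section~\ref{sec:SDS}.

\textbf{1. Exact exponents.} Every polling rule has an exponent in the interval $[p(a),p(2a)]$, and both endpoints are attained (Corollary~\ref{cor:exponents}). Table~\ref{tab:summary} gives some values. The upper bounds need no assumption on the level sets.

\begin{table}[!h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Forcing constant & Exponent in \eqref{eq:KR} & Best rule: $p(a)$ & Worst rule: $p(2a)$\\
\hline
$c/L\to\infty$ & $1$ & $2.42$ & $3.82$\\
$c=L/2$ & $1$ & $3.82$ & $6.60$\\
$c=L/10$ & $1$ & $9.38$ & $17.71$\\
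$c/L\to0$ & $1$ & $\sim (L/c)\ln 2$ & $\sim (L/c)\ln 4$\\
\hline
\end{tabular}
\caption{Exponents of $1/\epsilon$ for SDS with $D_+$ on smooth convex functions, rounded to two decimals. The last two columns refer to bounds in terms of the initial distance that are polynomial in $n$.}
\label{tab:summary}
\end{table}

\textbf{2. One function for all rules.} For given $b<a$ and small $\epsilon$, a single function of $O(\log(1/\epsilon))$ variables forces $\Omega(\epsilon^{-p(b)})$ steps in \emph{every} run of SDS (Theorem~\ref{thm:lower}). Randomizing the rule does not help, and neither does letting it know $f$. The function has a unique minimizer and satisfies all hypotheses under which \eqref{eq:KR} was proved.

\textbf{3. The polling rule matters.} The worst exponent is attained by the familiar rule that scans $e_1,\dots,e_n,-e_1,\dots,-e_n$ in this order and accepts the first success. The best exponent is attained by a parameter-free rule that prefers steps leading back towards $x_0$ (Theorem~\ref{thm:inward}).

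\textbf{4. The price of not knowing $L$.} Once the size of the problem is measured by the initial distance, the ratio $L/c$ moves from the constant into the exponent. Corollary~\ref{cor:price} gives an instance on which $c=1$ is exponentially slower than $c=L/2$.

\textbf{5. Wider context.} Our lower bounds concern SDS and not the function value oracle. Methods based on finite differences, randomized \cite{NS} or deterministic \cite{Wu}, do have the rates of gradient methods in terms of the initial distance, up to a factor of order $n$.

The closest earlier results that we know of belong to the theory of greedy approximation. Matching pursuit and greedy coordinate descent have $O(1/\epsilon)$ bounds in terms of a level set radius \cite{Locatello}, while the dimension-free bounds in terms of the $\ell_1$ norm of a solution are slower. DeVore and Temlyakov \cite{DT} obtained such a bound for matching pursuit by controlling the distance to the solution through the sum of the step lengths, and Temlyakov \cite{T} extended their argument to greedy expansions for convex functions. Our Theorem~\ref{thm:any} adapts that argument to SDS. Livshitz and Temlyakov \cite{LT} showed that the slowdown of matching pursuit is real, and Klusowski and Siegel \cite{KS} determined its sharp exponent. Those lower bounds concern least squares problems and exact line search. Our construction is of a different kind: it exploits the sufficient decrease test and the lattice on which SDS moves, and this is how $L/c$ enters the exponent.

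Two more ideas have precedents. Giving priority to steps that reduce an $\ell_1$ norm is the idea behind the backward steps in the stagewise Lasso of Zhao and Yu \cite{ZY}. The barriers in Section~\ref{sec:hard} are modelled on Middleton's no-passing rule for pinned elastic systems \cite{Middleton}. No result from these two papers is used.

\section{Simplified Direct Search and its polling rules}\label{sec:SDS}

We write $x(j)$ for the $j$th coordinate of $x$ and $\|\cdot\|$ for the Euclidean norm.

\subsection{The method}

A direction $d\in D_+$ is \emph{successful} at $x$ for the stepsize $\alpha$ if
\[f(x+\alpha d)\le f(x)-c\alpha^2,\]
and \emph{unsuccessful} otherwise. Algorithm~\ref{alg:SDS} is the method of \cite{KR} for $D=D_+$.

\begin{algorithm}[!h]
\begin{enumerate}
\item INPUT: $x_0\in\R^n$, $\alpha_0>0$, $c>0$
\item For $k=1,2,\dots$
\begin{itemize}
\item Put $\alpha_k=2^{-k}\alpha_0$ and $x\leftarrow x_{k-1}$.
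\item While some $d\in D_+$ is successful at $x$ for $\alpha_k$, choose such a $d$ and put $x\leftarrow x+\alpha_kd$.
\item Put $x_k=x$.
\end{itemize}
\end{enumerate}
\caption{SDS with coordinate directions}
\label{alg:SDS}
\end{algorithm}

Let $l_k$ be the number of steps taken in iteration $k$. All points visited in this iteration lie in $x_0+\alpha_k\Z^n$. We make the following two assumptions.

\begin{ass}[Objective]\label{ass:f}
The function $f$ is convex, its gradient is $L$-Lipschitz with $L>0$, and it has a minimizer $x_*$.
\end{ass}

\begin{ass}[Initialization]\label{ass:init}
No direction is successful at $x_0$ for the stepsize $\alpha_0$.
\end{ass}

Assumption~\ref{ass:init} is taken from \cite[Section~4]{KR}, where it is shown that it can be enforced cheaply. We put
\[r_k\eqdef f(x_k)-f(x_*),\qquad \Delta\eqdef\|x_0-x_*\|_1\le\sqrt n\,\|x_0-x_*\|.\]
The next lemma collects standard facts, in the form in which we need them.

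\begin{lem}\label{lem:basic}
Let Assumption~\ref{ass:f} hold.
\begin{itemize}
\item[(i)] For all $x\in\R^n$, $\alpha>0$ and $d\in D_+$,
\[-\ve{\nabla f(x)}{d}\le\frac{f(x)-f(x+\alpha d)}{\alpha}+(a-1)c\alpha.\]
In particular, $-\ve{\nabla f(x)}{d}<ac\alpha$ if $d$ is unsuccessful at $x$ for $\alpha$.
\item[(ii)] A direction that is unsuccessful at $x$ for $\alpha$ is unsuccessful at $x$ for every larger stepsize.
\item[(iii)] We have $l_kc\alpha_k^2\le r_{k-1}-r_k$ for all $k\ge1$.
\item[(iv)] If Assumption~\ref{ass:init} also holds, then $r_k\le ac\alpha_k\|x_k-x_*\|_1$ for all $k\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the inequality $f(x+\alpha d)\le f(x)+\alpha\ve{\nabla f(x)}{d}+\frac L2\alpha^2$, since $\frac L2=(a-1)c$. Part (ii) holds because $(f(x+\alpha d)-f(x))/\alpha$ is nondecreasing in $\alpha$. For (iii), add up the decreases in iteration $k$. Finally, (i) gives $\|\nabla f(x_k)\|_\infty\le ac\alpha_k$, and convexity gives $r_k\le\ve{\nabla f(x_k)}{x_k-x_*}$, which proves (iv).
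\end{proof}

\subsection{Polling rules}

A \emph{polling rule} is any way of making the choice of $d$ in Algorithm~\ref{alg:SDS}. It may use the history of the run and randomness. At each visited point it evaluates $f$ at no more than the $2n$ neighbours $x+\alpha_kd$, so the first $k$ iterations cost at most
\begin{equation}\label{eq:N}
N(k)\eqdef1+2n\sum_{j=1}^k(l_j+1)
\end{equation}
evaluations. Conversely, each step costs at least one evaluation, because no point is visited twice. Two kinds of rules will turn out to be extremal.

\begin{itemize}
\item \emph{Forward-first.} Whenever one of $e_1,\dots,e_n$ is successful, one of these directions is taken. An example is to scan $e_1,\dots,e_n,-e_1,\dots,-e_n$ from the beginning at every point and to accept the first success.
\item \emph{Inward-first.} Call $d$ \emph{inward} at $x$ if $\|x+\alpha_kd-x_0\|_1<\|x-x_0\|_1$. Whenever an inward direction is successful, such a direction is taken. Otherwise a successful direction with the smallest value of $f(x+\alpha_kd)$ is taken.
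\end{itemize}

Fix $L$, $c$ and $\alpha_0$. The \emph{exponent} of a polling rule is the infimum of all $\eta$ for which there is a polynomial $P$ with the following property: for every $n$, every $\epsilon\in(0,1)$, and every pair $(f,x_0)$ satisfying Assumptions~\ref{ass:f} and~\ref{ass:init} with $\|x_0-x_*\|\le1$, the method visits a point with $f(x)-f(x_*)\le\epsilon$ within $P(n)\epsilon^{-\eta}$ evaluations. All our bounds hold run by run. For a randomized rule it therefore makes no difference whether we count the expected or the largest number of evaluations.

\section{A family of hard functions}\label{sec:hard}

In this section $c=\alpha_0=1$, so that $\alpha_k=2^{-k}$ and $a=1+\frac L2$. We fix $\omega\in\{1,2\}$ and $0<b<\omega a$. The case $\omega=1$ is aimed at all rules, and the case $\omega=2$ at forward-first rules.

The function will be a smoothed linear function on a cone, with its minimum at the origin. In iteration $k$ a new block of coordinates becomes just steep enough to be followed, and it leads far away from the origin. To move back along the cone, many coordinates would have to shrink together. A single coordinate that shrinks by $\alpha$ leaves the cone and pays a penalty of about $\frac L2\alpha^2$. As a result, each such coordinate can sustain a partial derivative of nearly $a\alpha$ without moving, which is the limit set by Lemma~\ref{lem:basic}(i).

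\subsection{Construction}

Put $\rho=\rho(b)$ and $\tau=2\rho$. Then $1<\tau<2$ and $(\tau-1)/(1-\rho)=b$. Choose a rational number $\gamma$ and a positive integer $M$ such that
\begin{equation}\label{eq:gamma}
b/\omega<L\gamma<a,\qquad M\gamma\in\Z.
\end{equation}
Let $q=\lceil L\rceil$. Choose a positive integer $m$, put $m_0=\lceil m\tau/(\tau-1)\rceil$, and choose a real number $T$, in such a way that
\begin{align}
\left(1+\frac2T\right)\left(\frac{(m+q)b}{\omega}+L\right)&\le L\gamma m,\label{eq:C1}\\
2(m_0+q)+\frac{2(m+q)}{\tau-1}+\frac{4a}{L}&\le T.\label{eq:C2}
\end{align}
Since $b/\omega<L\gamma$, it suffices to take $m$ large and then $T$ large.

Split the positive integers into consecutive blocks $B_0,B_1,\dots$, with $|B_0|=m_0+q$ and $|B_k|=m+q$ for $k\ge1$. Let $n_k=\max B_k$. The last $q$ indices of each block are called \emph{anchors}, and all other indices are called \emph{carriers}. For $j\in B_k$ define
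\[\sigma_j=2^{-k},\qquad
t_j=\begin{cases}M\lceil T\tau^k\rceil+1&\text{if $j$ is a carrier},\\ M\lceil T\tau^k\rceil+M&\text{if $j$ is an anchor}.\end{cases}\]
By \eqref{eq:C2} we have $T(\tau-1)\ge1$, so the sequence $(t_j)$ is nondecreasing. The definition and \eqref{eq:C2} also give
\begin{equation}\label{eq:t}
MT\tau^k\le t_j\le\left(1+\frac2T\right)MT\tau^k\quad(j\in B_k),\qquad \sum_{j\ge1}\frac1{t_j}\le\frac12,\qquad t_1\ge\frac{4a}{L}.
\end{equation}
Let $h_i=\sum_{j>i}\sigma_jt_j$; the series converges because $\tau<2$. Put $w_1=h_1/t_1$, and $w_j=-\sigma_j$ for $j\ge2$. Then
\begin{equation}\label{eq:partial}
\sum_{j\le i}w_jt_j=h_i\qquad\text{for all } i\ge1.
\end{equation}

Now fix an integer $K\ge1$, and let $n=n_K$ and $w=(w_1,\dots,w_n)$. Define
\begin{equation}\label{eq:f}
f(x)\eqdef\min_{y\in\mathcal Y}\left\{\ve{w}{y}+\frac L2\|x-y\|^2\right\},\qquad
\mathcal Y\eqdef\left\{y\in\R^n:\ \frac{y(1)}{t_1}\ge\dots\ge\frac{y(n)}{t_n}\ge0\right\}.
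\end{equation}
This is the Moreau envelope of a proper closed convex function. Hence \cite{Moreau} the minimum is attained at a unique point $y_x$, the function $f$ is convex, and its gradient
\begin{equation}\label{eq:grad}
\nabla f(x)=L(x-y_x)
\end{equation}
is $L$-Lipschitz. For $y\in\mathcal Y$ we write $v_j=y(j)/t_j$ and $v_{n+1}=0$. Summation by parts and \eqref{eq:partial} give
\[\ve{w}{y}=\sum_{i=1}^nh_i(v_i-v_{i+1})\ge h_nv_1\ge\frac{h_n}{t_n}\|y\|_\infty.\]
It follows that $f$ has bounded level sets and the unique minimizer $x_*=0$, with $f(0)=0$.

\subsection{Behaviour of the method}

We prove three lemmas: later blocks stay at rest, earlier blocks cannot retreat far, and the current block has to advance all the way.

\begin{lem}[Later blocks]\label{lem:later}
Let $0\le k\le K$, and suppose that $x(j)=0$ for all $j>n_k$. Then the directions $\pm e_j$ with $j>n_k$ are unsuccessful at $x$ for $\alpha_k$.
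\end{lem}

\begin{proof}
Let $y=y_x$ and $j>n_k$. We claim that $Ly(j)\le\sigma_j$. We may assume that $v_j>0$. Let $j'$ be the last index with $v_{j'}=v_j$. Lowering $v_j,\dots,v_{j'}$ by the same small amount keeps $y$ in $\mathcal Y$. By the optimality of $y$, and because $t_i\ge t_j$ and $\sigma_i\le\sigma_j$ for $i\ge j$,
\[0\ge\sum_{i=j}^{j'}t_i(-\sigma_i+Lv_jt_i)\ge(-\sigma_j+Ly(j))\sum_{i=j}^{j'}t_i.\]
This proves the claim. By \eqref{eq:grad}, $|\partial_jf(x)|=Ly(j)\le\sigma_j\le\alpha_k/2$. Convexity now gives $f(x\pm\alpha_ke_j)\ge f(x)-\alpha_k^2/2$.
\end{proof}

Let $0\le k\le K$, let $\omega\alpha_{k+1}\le\beta\le\alpha_k$, and let $s>0$ satisfy $s+\gamma\beta\in\beta\Z$. The \emph{barrier} with parameters $(k,\beta,s)$ is the point $z$ given by
\[z(j)=\begin{cases}st_j+\gamma\beta&\text{if $j\le n_k$ is a carrier},\\ st_j&\text{if $j\le n_k$ is an anchor},\\ 0&\text{if $j>n_k$}.\end{cases}\]
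The residues of the $t_j$ modulo $M$ were chosen so that $z\in\beta\Z^n$. Indeed, write $s=\beta(\nu-\gamma)$ with $\nu\in\Z$. Then $z(j)/\beta$ equals $\nu t_j-\gamma(t_j-1)$ for a carrier and $\nu t_j-\gamma t_j$ for an anchor, and these are integers by \eqref{eq:gamma}. We say that $x$ is \emph{above} $z$ if $x(j)\ge z(j)$ for all $j\le n_k$.

\begin{lem}[Earlier blocks]\label{lem:barrier}
Let $x$ be above the barrier $z$ with parameters $(k,\beta,s)$.
\begin{itemize}
\item[(i)] We have $y_x(j)\ge st_j$ for all $j\le n_k$.
\item[(ii)] If $j\le n_k$ and $x(j)=z(j)$, then $-e_j$ is unsuccessful at $x$ for the stepsize $\beta$.
\item[(iii)] If $x\in\beta\Z^n$, then every sequence of successful steps of length $\beta$ from $x$ stays above $z$.
\end{itemize}
\end{lem}

\begin{proof}
Let $H$ be the set of carriers $i\le n_k$, and let $W=MT\tau^{k+1}/(\tau-1)$. By \eqref{eq:t} and the choice of $m_0$,
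\[\sum_{i\in H}t_i\ge MT\Big(m_0+m\sum_{l=1}^k\tau^l\Big)\ge mW,\qquad t_{n_k}\le\Big(1+\frac2T\Big)W.\]
Moreover, since $(\tau-1)/(1-\rho)=b$ and $\alpha_{k+1}\le\beta/\omega$,
\[h_{n_k}\le\Big(1+\frac2T\Big)(m+q)MT\frac{\rho^{k+1}}{1-\rho}=\Big(1+\frac2T\Big)(m+q)\,b\,\alpha_{k+1}W\le\Big(1+\frac2T\Big)\frac{(m+q)b}{\omega}\,\beta W.\]
Together with \eqref{eq:C1}, these estimates yield
\begin{equation}\label{eq:load}
h_{n_k}+L\beta t_{n_k}\le L\gamma\beta\sum_{i\in H}t_i.
\end{equation}

Fix $j\le n_k$ and $\chi\in\{0,1\}$, where $\chi=1$ is allowed only if $j$ is a carrier. Let $x'=x-\chi\beta e_j$ and $y=y_{x'}$. We claim that
\begin{equation}\label{eq:claim}
y(j)\ge st_j.
\end{equation}
Suppose not. As $v$ is nonincreasing, the set $I=\{i\le n_k:v_i<s\}$ is an interval $\{i_0,\dots,n_k\}$ that contains $j$. Raising all $v_i$ with $i\in I$ by the same small amount keeps $y$ in $\mathcal Y$. Using the optimality of $y$, and then $y(i)<st_i$ and $x(i)\ge z(i)$ for $i\in I$, we get
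\begin{equation}\label{eq:force}
0\le\sum_{i\in I}t_i\big(w_i+L(y(i)-x'(i))\big)<\sum_{i\in I}w_it_i-L\gamma\beta\sum_{i\in I\cap H}t_i+\chi L\beta t_j.
\end{equation}
We show that the right-hand side is at most $0$, which is a contradiction. If $i_0=1$, this follows from \eqref{eq:partial} and \eqref{eq:load}. If $i_0>1$, then $w_i=-\sigma_i\le-\beta$ for all $i\in I$, which settles the case $\chi=0$. If $i_0>1$ and $\chi=1$, then $j$ is a carrier, so all $q$ anchors of $B_k$ come after $j$ and belong to $I$. Hence $\sum_{i\in I}w_it_i\le-q\beta t_j\le-L\beta t_j$. This proves \eqref{eq:claim}.

Part (i) is \eqref{eq:claim} with $\chi=0$. For (ii), suppose first that $j$ is an anchor. Then $\partial_jf(x)=L(st_j-y_x(j))\le0$, and $f(x-\beta e_j)\ge f(x)$ by convexity. If $j$ is a carrier, we use $y=y_{x-\beta e_j}$ as a candidate in the minimum that defines $f(x)$. By \eqref{eq:claim} with $\chi=1$ we have $x(j)-y(j)\le\gamma\beta$, and so
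\[f(x)-f(x-\beta e_j)\le L\beta\,(x(j)-y(j))-\frac L2\beta^2\le\Big(L\gamma-\frac L2\Big)\beta^2\overset{\eqref{eq:gamma}}{<}\beta^2.\]
Finally, if $x\in\beta\Z^n$, then $x-z\in\beta\Z^n$. A step of length $\beta$ can therefore cross the barrier only in the situation excluded by (ii). This proves (iii).
\end{proof}

\begin{lem}[Current block]\label{lem:advance}
Let $1\le k\le K$ and $s>0$. Suppose that $y_x(1)\ge st_1$ and that none of $e_1,\dots,e_{n_k}$ is successful at $x$ for $\alpha_k$. Then
\[x(j)\ge(s-\alpha_k)t_j+\gamma\alpha_k\qquad\text{for all } j\le n_k.\]
\end{lem}

\begin{proof}
Let $y=y_x$, $\alpha=\alpha_k$ and $2\le j\le n_k$. If we had $v_j+\alpha/t_j\le v_{j-1}$, then $y+\alpha e_j$ would belong to $\mathcal Y$. Using this point in \eqref{eq:f} would give $f(x+\alpha e_j)\le f(x)-\sigma_j\alpha\le f(x)-\alpha^2$, contrary to the hypothesis. Hence $v_j>v_{j-1}-\alpha/t_j$. By \eqref{eq:t} it follows that $v_j\ge s-\alpha/2$ for all $j\le n_k$.

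Lemma~\ref{lem:basic}(i) with $d=e_j$, combined with \eqref{eq:grad}, gives $x(j)>y(j)-a\alpha/L$. Since $t_j\ge4a/L$ and $\gamma<a/L$, we obtain
\[x(j)>(s-\alpha)t_j+\frac{\alpha t_j}{2}-\frac{a\alpha}{L}\ge(s-\alpha)t_j+\gamma\alpha.\qedhere\]
\end{proof}

We can now follow the method through its first $K$ iterations.

\begin{prop}\label{prop:run}
Let $f$ be given by \eqref{eq:f}, and let $c=\alpha_0=1$. There is a point $x_0$ that satisfies Assumption~\ref{ass:init} and
\begin{equation}\label{eq:x0}
\|x_0\|_1\le\bar\Delta\eqdef n_0(5t_{n_0}+\gamma)+5h_{n_0}+\tfrac12L\gamma^2m_0,
\end{equation}
such that
\[l_k\ge(4\rho)^k\qquad\text{and}\qquad f(x_{k-1})\ge\rho^k\qquad(k=1,\dots,K)\]
in every run of SDS if $\omega=1$, and in every forward-first run if $\omega=2$. The number $\bar\Delta$ does not depend on $K$.
\end{prop}

\begin{proof}
Let $\beta_k=\omega\alpha_{k+1}$. Since $\beta_k\le\alpha_k$, we can choose $s_k\in[1+2\alpha_k,1+3\alpha_k]$ with $s_k+\gamma\beta_k\in\beta_k\Z$. Then
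\begin{equation}\label{eq:s}
1\le s_k\le s_{k-1}-\alpha_k\qquad(k\ge1).
\end{equation}
Let $z_k$ be the barrier with parameters $(k,\beta_k,s_k)$.

\emph{The starting point.} Let $\bar z\in\Z^n$ be a barrier with parameters $(0,1,\bar s)$, where $\bar s\in[4,5]$. Starting from $\bar z$, take successful steps of length $1$ in any order until none is left, and call the resulting point $x_0$. It lies in $\Z^n$ and satisfies Assumption~\ref{ass:init}. By Lemma~\ref{lem:later}, its coordinates $j>n_0$ vanish. By Lemma~\ref{lem:barrier}(iii) it is above $\bar z$, and hence above $z_0$, because $s_0\le4$ and $\beta_0\le1$. Since $f\ge0$, at most $f(\bar z)$ steps were taken. The candidate $y=\bar s\,(t_1,\dots,t_{n_0},0,\dots,0)$ in \eqref{eq:f} shows that $f(\bar z)\le5h_{n_0}+\frac12L\gamma^2m_0$. This gives \eqref{eq:x0}.

\emph{The invariant.} We show by induction on $k\le K$ that $x_k$ is above $z_k$ and that $x_k(j)=0$ for $j>n_k$. Assume this for $k-1$. By Lemma~\ref{lem:later}, the coordinates $j>n_k$ remain zero throughout iteration $k$. All points of this iteration lie in $\alpha_k\Z^n$. Lemma~\ref{lem:barrier}(i), Lemma~\ref{lem:advance} and \eqref{eq:s} together give the following implication:
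\begin{quote}
$(*)$ If $x$ is above $z_{k-1}$ and none of $e_1,\dots,e_n$ is successful at $x$ for $\alpha_k$, then $x$ is above $z_k$.
\end{quote}

If $\omega=1$, then $\beta_{k-1}=\alpha_k$. By Lemma~\ref{lem:barrier}(iii) the whole iteration stays above $z_{k-1}$, whichever steps are chosen. Thus $(*)$ applies to $x_k$.

If $\omega=2$, let $\hat x$ be the first point of iteration $k$ at which none of $e_1,\dots,e_n$ is successful. In a forward-first run no coordinate decreases between $x_{k-1}$ and $\hat x$. So $\hat x$ is above $z_{k-1}$, and by $(*)$ it is above $z_k$. Now $\beta_k=\alpha_k$, and by Lemma~\ref{lem:barrier}(iii) the rest of the iteration stays above $z_k$.

\emph{Counting steps.} For $1\le k\le K$ and $j\in B_k$ we have $x_{k-1}(j)=0$ and $x_k(j)\ge s_kt_j\ge\tau^k$. Hence $l_k\ge\tau^k/\alpha_k=(4\rho)^k$, and $f(x_{k-1})\ge l_k\alpha_k^2\ge\rho^k$ by Lemma~\ref{lem:basic}(iii).
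\end{proof}

\section{Complexity analysis}\label{sec:analysis}

We return to arbitrary $c>0$ and $\alpha_0>0$. We first prove two upper bounds, and then show that neither exponent can be lowered.

\subsection{Key lemma}

The following lemma turns a rate of decrease per iteration into a number of evaluations. It also explains the form of $p$.

\begin{lem}\label{lem:key}
Let Assumption~\ref{ass:f} hold and let $A,b>0$. Put $E=Ac\alpha_0\Delta$ and $\rho=\rho(b)$, and suppose that $r_k\le E\rho^k$ for all $k\ge0$. For $0<\epsilon<E$ let $k(\epsilon)=\lceil\log(E/\epsilon)/\log(1/\rho)\rceil$. Then $r_{k(\epsilon)}\le\epsilon$ and
\begin{equation}\label{eq:cost}
N(k(\epsilon))\le1+2n\left(k(\epsilon)+\frac{8A\Delta}{\alpha_0}\left(\frac{Ac\alpha_0\Delta}{\epsilon}\right)^{p(b)}\right).
\end{equation}
\end{lem}

\begin{proof}
The first claim is immediate. By Lemma~\ref{lem:basic}(iii), $l_j\le r_{j-1}/(c\alpha_j^2)\le(4A\Delta/\alpha_0)(4\rho)^{j-1}$. Since $4\rho\ge2$, the sum of these bounds over $j\le k(\epsilon)$ is at most twice the last one. Moreover, $(4\rho)^{k(\epsilon)-1}\le(E/\epsilon)^{p(b)}$ by \eqref{eq:defs}. Substituting into \eqref{eq:N} gives \eqref{eq:cost}.
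\end{proof}

\subsection{Arbitrary polling}

\begin{theorem}[Arbitrary polling]\label{thm:any}
Let Assumptions~\ref{ass:f} (objective) and~\ref{ass:init} (initialization) hold. Then every run of Algorithm~\ref{alg:SDS} satisfies
\[r_k\le(a+1)\,c\alpha_0\Delta\,\rho(2a)^k\qquad(k\ge0).\]
Consequently, \eqref{eq:cost} holds with $A=a+1$ and $b=2a$.
\end{theorem}

\begin{proof}
Let $u_k=c\alpha_k\|x_k-x_*\|_1$. Since $\|x_k-x_{k-1}\|_1\le l_k\alpha_k$, Lemma~\ref{lem:basic}(iii) gives $u_k\le\frac12u_{k-1}+r_{k-1}-r_k$. By Lemma~\ref{lem:basic}(iv), $r_{k-1}+u_{k-1}\le(a+1)u_{k-1}$. Therefore
\[r_k+u_k\le r_{k-1}+u_{k-1}-\frac{u_{k-1}}2\le\left(1-\frac1{2a+2}\right)(r_{k-1}+u_{k-1})=\rho(2a)\,(r_{k-1}+u_{k-1}).\]
To finish, note that $r_0+u_0\le(a+1)u_0=(a+1)c\alpha_0\Delta$.
\end{proof}

Two comments are in order.
\begin{itemize}
\item The theorem applies even if $R_0=\infty$. Its bound on the number of steps depends on $n$ only through $\Delta$.
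\item The proof lets $\|x_k-x_*\|_1$ grow like $(2\rho(2a))^k$. Proposition~\ref{prop:run} is built on growth at almost this rate, which is why its instances have a large $R_0$ and do not contradict \eqref{eq:KR}.
\end{itemize}

\subsection{Inward-first polling}

The proof above controls iteration $k$ by a gradient bound obtained at the previous stepsize, $2\alpha_k$. The inward-first rule tests the inward directions at the current stepsize before it moves outward. This gains a factor of two in the parameter $b$.

\begin{theorem}[Inward-first polling]\label{thm:inward}
Let Assumptions~\ref{ass:f} (objective) and~\ref{ass:init} (initialization) hold. Then every inward-first run of Algorithm~\ref{alg:SDS} satisfies
\[r_k\le162\,a(a+1)\,c\alpha_0\Delta\,\rho(a)^k\qquad(k\ge0).\]
Consequently, \eqref{eq:cost} holds with $A=162a(a+1)$ and $b=a$.
\end{theorem}

\begin{proof}
We may assume that $\Delta>0$. Put $\rho=\rho(a)$, $\delta(x)=\Delta+\|x-x_0\|_1$, $\delta_k=\delta(x_k)$, and
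\[\Psi_k\eqdef\min\{r_k,\ ac\alpha_{k+1}\delta_k\}+c\alpha_{k+1}\delta_k.\]
Lemma~\ref{lem:basic}(iv) gives $r_k\le ac\alpha_k\delta_k$, and hence $r_k\le2\Psi_k$. If we bound the minimum by the average of its two arguments with weights $\rho$ and $1-\rho$, and use $(1-\rho)a+1=2\rho$, we get
\begin{equation}\label{eq:psi}
\Psi_k\le\rho\,(r_k+c\alpha_k\delta_k).
\end{equation}

Fix $k\ge1$, and put $\alpha=\alpha_k$ and $\Gamma=\sqrt{2a(a+1)\delta_{k-1}/\Delta}\ge1$. Let $\hat x$ be the first point of iteration $k$ at which no inward direction is successful and no direction decreases $f$ by $\Gamma c\alpha^2$ or more. It exists, because $x_k$ has both properties. Each earlier step of the iteration either is inward, and so lowers $\delta$, or decreases $f$ by at least $\Gamma c\alpha^2$ and raises $\delta$ by at most $\alpha$. Hence
\begin{equation}\label{eq:deltahat}
\delta(\hat x)\le\delta_{k-1}+\frac{r_{k-1}}{\Gamma c\alpha}\le\left(1+\frac{2a}{\Gamma}\right)\delta_{k-1}.
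\end{equation}

Let $g=\nabla f(\hat x)$ and $\hat r=f(\hat x)-f(x_*)$. Since $\hat x-x_0\in\alpha\Z^n$, the direction $-\mathrm{sign}(\hat x(j)-x_0(j))\,e_j$ is inward whenever $\hat x(j)\ne x_0(j)$. Lemma~\ref{lem:basic}(i) therefore gives $\ve{g}{\hat x-x_0}\le ac\alpha\|\hat x-x_0\|_1$, and it also gives $\|g\|_\infty\le(\Gamma+a)c\alpha$. By convexity,
\begin{equation}\label{eq:rhat}
\hat r\le\ve{g}{\hat x-x_0}+\ve{g}{x_0-x_*}\le c\alpha\,\big(a\delta(\hat x)+\Gamma\Delta\big).
\end{equation}

No successful step of length $\alpha$ increases $f+c\alpha\delta$. Combining this with $\hat r\le r_{k-1}$, \eqref{eq:deltahat} and \eqref{eq:rhat}, we find that
\[r_k+c\alpha\delta_k\le\hat r+c\alpha\delta(\hat x)\le\Psi_{k-1}+c\alpha\left(\frac{2a(a+1)\delta_{k-1}}{\Gamma}+\Gamma\Delta\right).\]
Let $Q=a(a+1)c\alpha_0\Delta$. By the choice of $\Gamma$, the last term equals $2\sqrt{c\alpha\delta_{k-1}}\,\sqrt{2^{-(k-1)}Q}$. Since $c\alpha\delta_{k-1}\le\Psi_{k-1}$, the right-hand side is at most $\big(\sqrt{\Psi_{k-1}}+\sqrt{2^{-(k-1)}Q}\big)^2$. Now \eqref{eq:psi} yields
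\[\sqrt{\Psi_k/\rho^k}\le\sqrt{\Psi_{k-1}/\rho^{k-1}}+(2\rho)^{-(k-1)/2}\sqrt Q.\]
We have $\Psi_0\le Q$, $2\rho\ge\frac43$ and $\sum_{i\ge0}(\frac34)^{i/2}<8$. Thus $\Psi_k\le81Q\rho^k$, and the claim follows from $r_k\le2\Psi_k$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $L,c,\alpha_0>0$, $\omega\in\{1,2\}$ and $0<b<\omega a$. There are constants $C,\epsilon_0>0$ such that for every $0<\epsilon\le\epsilon_0$ one can find a dimension $n\le C\log(1/\epsilon)$, a function $f:\R^n\to\R$ and a point $x_0$ with the following properties.
\begin{itemize}
\item[(i)] Assumptions~\ref{ass:f} and~\ref{ass:init} hold, the minimizer $x_*$ is unique, $R_0<\infty$, and $\|x_0-x_*\|\le\|x_0-x_*\|_1\le1$.
\item[(ii)] Algorithm~\ref{alg:SDS} takes at least $\epsilon^{-p(b)}/C$ steps before it visits a point with $f(x)-f(x_*)\le\epsilon$. This holds for every run if $\omega=1$, and for every forward-first run if $\omega=2$.
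\end{itemize}
\end{theorem}

\begin{proof}
Carry out the construction of Section~\ref{sec:hard} with $L/c$ in place of $L$; this leaves $a$ unchanged. Choose an integer $i\ge0$ such that $\theta=2^{-i}\alpha_0$ satisfies $\theta\bar\Delta\le1$. Let $\epsilon$ be so small that $\epsilon'=\epsilon/(c\theta^2)\le\frac14$, and let $K$ be the largest integer with $\rho^K>\epsilon'$. Then $K\ge2$ and $n=n_0+K(m+q)=O(\log(1/\epsilon))$. Denote the function and the starting point of Proposition~\ref{prop:run} by $\tilde f$ and $\tilde x_0$, and put
\[f(x)=c\theta^2\tilde f(x/\theta),\qquad x_0=\theta\tilde x_0.\]
The gradient of $f$ is $L$-Lipschitz. No direction is successful at $x_0$ for the stepsize $\theta$, and by Lemma~\ref{lem:basic}(ii) the same is true for all larger stepsizes. This proves (i). It also shows that no step is taken in the first $i$ iterations.

From then on, the run is a scaled copy of a run on $\tilde f$ with forcing constant and initial stepsize equal to $1$. By Proposition~\ref{prop:run}, the value of $\tilde f$ at the end of iteration $K-1$ of that run is at least $\rho^K>\epsilon'$. The number of steps taken by then is at least
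\[(4\rho)^{K-1}\ge\frac{(4\rho)^{K+1}}{16}=\frac{(\rho^{K+1})^{-p(b)}}{16}\ge\frac1{16}\left(\frac{c\theta^2}{\epsilon}\right)^{p(b)}.\qedhere\]
\end{proof}

\begin{cor}[Exact exponents]\label{cor:exponents}
For all $L,c,\alpha_0>0$, the exponent of every polling rule lies in $[p(a),p(2a)]$. Inward-first rules have exponent $p(a)$, and forward-first rules have exponent $p(2a)$.
\end{cor}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:any} and~\ref{thm:inward}, because $\Delta\le\sqrt n$. On the instances of Theorem~\ref{thm:lower}, any polynomial in $n$ is bounded by a power of $\log(1/\epsilon)$ as $\epsilon\to0$. So the exponent of a rule covered by that theorem is at least $p(b)$ for every $b<\omega a$. Now let $b$ tend to $\omega a$.
\end{proof}

We add two remarks on the scope of this result.
\begin{itemize}
\item Since $a>1$, every exponent exceeds $p(1)=\log(8/3)/\log(3/2)>2.41$. No tuning of $c$ and no polling rule recovers the exponent $1$ of \eqref{eq:KR}.
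\item The dimension of our instances grows as $\epsilon\to0$, so Theorem~\ref{thm:lower} does not rule out a bound of the form $G(n)/\epsilon$. It does show that a nondecreasing $G$ in such a bound must grow at least exponentially in $n$.
\end{itemize}

\subsection{The price of not knowing $L$}

Finally, we keep the accuracy fixed and let $L$ grow.

\begin{cor}[Exponential price]\label{cor:price}
Let $\alpha_0=1$ and $L\ge4$. There are a function $f$ of $O(L^2)$ variables satisfying Assumption~\ref{ass:f}, and a point $x_0$ with $\|x_0-x_*\|_1=O(L^3)$ satisfying Assumption~\ref{ass:init} for every $c\ge1$, such that reaching $f(x)-f(x_*)\le\frac13$ takes
\begin{itemize}
\item[(i)] at least $2^{L/2}/12$ evaluations in every run with $c=1$;
\item[(ii)] at most $L^{O(1)}$ evaluations in every run with $c=L/2$.
\end{itemize}
\end{cor}

\begin{proof}
In Section~\ref{sec:hard} take $\omega=1$, $b=L/4$, $\gamma=\frac12$, $M=2$ and $m=2q+8$, and define $T$ by equality in \eqref{eq:C2}. Condition \eqref{eq:gamma} holds. As $T\ge6$, the left-hand side of \eqref{eq:C1} is at most $\frac43\cdot\frac L4(3q+12)=L\gamma m$, so \eqref{eq:C1} holds too. Since $\tau-1=b/(b+2)\ge\frac13$, the numbers $m_0$, $n_0$, $T$ and $t_{n_0}$ are $O(L)$. Also $h_{n_0}=O((m+q)T/(1-\rho))=O(L^3)$, and therefore $\bar\Delta=O(L^3)$.

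Let $K=\lfloor L/4\rfloor+1$, so that $n=O(L^2)$, and take $f$ and $x_0$ from Proposition~\ref{prop:run}. Since $2\le K\le b+1$, we have $\rho^K\ge1/e>\frac13$. Thus $f(x_{K-1})>\frac13$ and $l_{K-1}\ge4^{K-1}/3\ge2^{L/2}/12$, which proves (i).

Assumption~\ref{ass:init} is preserved when $c$ increases. For $c=L/2$ we have $a=2$, and (ii) follows from \eqref{eq:cost} with $A=3$ and $b=4$, as provided by Theorem~\ref{thm:any}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For SDS with coordinate directions, the level set radius in the convex bound of \cite{KR} cannot be traded for the initial distance and a polynomial factor in the dimension. In terms of the initial distance, the best exponent of $1/\epsilon$ over all polling rules is $p(1+\frac{L}{2c})$, and the worst is $p(2+\frac Lc)$. The forcing constant, which enters \eqref{eq:KR} only as a factor, and the polling rule, which does not enter it at all, thus both affect the order of the complexity.

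We have not located the exponent of the rule that always takes the best direction within this interval. Our lower bounds also use the fact that the stepsize never grows, and they do not cover variants of direct search that expand the stepsize, include a search step, or use other directions.

\begin{thebibliography}{99}

\bibitem{DT} R.~A. DeVore and V.~N. Temlyakov. Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5:173--187, 1996.

\bibitem{DV} M.~Dodangeh and L.~N. Vicente. Worst case complexity of direct search under convexity. \emph{Mathematical Programming}, 155:307--332, 2016.

\bibitem{DVZ} M.~Dodangeh, L.~N. Vicente, and Z.~Zhang. On the optimal order of worst case complexity of direct search. \emph{Optimization Letters}, 10:699--708, 2016.

\bibitem{survey} K.~J. Dzahini, F.~Rinaldi, C.~W. Royer, and D.~Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

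\bibitem{KS} J.~M. Klusowski and J.~W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

\bibitem{KR} J.~Kone\v{c}n\'y and P.~Richt\'arik. Simple complexity analysis of simplified direct search. arXiv:1410.0390, 2014.

\bibitem{LT} E.~D. Livshitz and V.~N. Temlyakov. Two lower estimates in greedy approximation. \emph{Constructive Approximation}, 19:509--523, 2003.

\bibitem{Locatello} F.~Locatello, A.~Raj, S.~P. Karimireddy, G.~R\"atsch, B.~Sch\"olkopf, S.~U. Stich, and M.~Jaggi. On matching pursuit and coordinate descent. arXiv:1803.09539, 2018.

\bibitem{Middleton} A.~A. Middleton. Asymptotic uniqueness of the sliding state for charge-density waves. \emph{Physical Review Letters}, 68:670--673, 1992.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

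\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{NS} Yu.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.

\bibitem{T} V.~N. Temlyakov. Greedy expansions in convex optimization. arXiv:1206.0393, 2012.

\bibitem{V} L.~N. Vicente. Worst case complexity of direct search. \emph{EURO Journal on Computational Optimization}, 1:143--153, 2013.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.

\bibitem{ZY} P.~Zhao and B.~Yu. Stagewise Lasso. \emph{Journal of Machine Learning Research}, 8:2701--2726, 2007.

\end{thebibliography}

\end{document}
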